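# Cheating Is Hard to Beat: The Computational Limits of Predicting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated model of pairs of expert responses can bound its own hallucination rate by measuring how much it "cheats" (Johnson et al., 2024). This bound reads only two numbers from the predicted joint distribution. We ask how much can be gained by reading the rest. The full distribution can prove that a response is never hallucinated even when the self-cheating bound is arbitrarily close to 1. However, we prove that it is NP-hard to distinguish this situation from one in which the bound is exactly tight. More generally, for every $k$, efficient certificates based on calibrated $k$-tuples can in the worst case do no better than the first $k$ moments of the true probability allow. This is a computational, multi-class form of a conjecture of Johnson et al. For autoregressive models, the impossibility needs no complexity assumption. Finally, we determine the cost of doing better when calibration is imperfect. With $d$ responses and excess cross-entropy $\delta$, a nearly optimal bound can be computed in time $d^{O((\log d)/\delta)}$. Under Gap-ETH, improving on self-cheating at all takes time $d^{\Omega((\log d)/\delta)}$.

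## 1 Introduction

Suppose a model predicts two independent expert responses to the same query, and we want to know whether a response $y$ is one that no expert would give. Johnson et al. (2024) propose a simple test: divide the probability of $y$ by its probability after the model has seen another expert answer $y$. If the model is calibrated and the ratio is $C$, then $y$ is a hallucination with probability at most $1-C$.

A low value of $C$ is ambiguous. If $C=0.01$, then $y$ may be wrong for 99% of the queries that the model cannot tell apart. It may also be acceptable for all of them, and much more popular for a few. The ratio cannot separate these explanations, but the model has also predicted how $y$ co-occurs with every other response, and how those responses co-occur with each other. One might hope that a better test would use this information whenever it settles the question.

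We show that no efficient test can. The idea is to let experts occasionally respond with a fragment of a zero-knowledge proof. The statement being proved is that *either the benign explanation holds, or a certain Boolean formula is satisfiable*. Two fragments reveal nothing about which alternative is true, so the distribution of pairs can be written down without solving the formula. But pairs suffice to check that all the fragments fit together. The predicted pairs therefore rule out hallucination exactly when the formula is unsatisfiable.

We establish the following results.

- For every $k\ge2$, any two explanations with the same $k$-tuple statistics can be hidden in this way, using extra responses of arbitrarily small total probability (Theorem 3.1).
- The hallucination bound, filtering threshold and Chebyshev intervals of Johnson et al. are all optimal in the worst case among polynomial-time methods, unless $\mathsf P=\mathsf{NP}$. This holds even when the best valid bound is zero, or the best valid interval is a single point (Corollaries 3.2–3.4).
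- For autoregressive models, beating the hallucination bound is $\mathsf{NEXP}$-hard, and hence unconditionally impossible in polynomial time (Corollary 3.5).
- The barrier survives a constant calibration error $\delta$, and we give matching algorithms (Theorems 4.2 and 4.3).

| Calibration error | Time needed to beat $1-C$ | Time sufficient for a nearly optimal bound |
|---|---|---|
| None | $2^{\Omega(d)}$ (ETH) | not studied here |
| Excess cross-entropy $\delta$ | $d^{\Omega((\log d)/\delta)}$ (Gap-ETH) | $d^{O((\log d)/\delta)}$ |
| Total variation $\delta$ | $d^{\Omega(1/\delta)}$ (Gap-ETH) | $d^{O(1/\delta)}$ |

## 2 Pair Predictors Can Know More Than Self-Cheating Reveals

Let $\mathcal Y$ be a set of $d\ge2$ responses, and let $\Delta^{\mathcal Y}$ be the set of distributions on it. A *mixture* $\pi$ is a probability law on $\Delta^{\mathcal Y}$. Its *$k$-table* is
$$T_\pi(y_1,\dots,y_k)=\mathbb E_{p\sim\pi}[p(y_1)\cdots p(y_k)].$$
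We call $\pi$ *compatible* with $T$ if $T_\pi=T$, and call $T$ *realizable* if some mixture is compatible with it. We write $M$ for a pair table ($k=2$) and $\mu$ for its marginal.

These notions capture exactly what calibration guarantees. Conditioned on a calibrated predictor outputting $T$, the law of the true conditional $p=p_{Y|X}(\cdot|X)$ is compatible with $T$. Conversely, every compatible $\pi$ occurs in this way: draw $X\sim\pi$, set $p_{Y|X}(\cdot|X)=X$, and always predict $T$.

**Definition 2.1.** The **optimal hallucination bound** for a realizable $M$ and a response $y$ is
$$H(M,y)=\sup\{\pi[p(y)=0]: M_\pi=M\}.$$
A **certificate** is a function $B$ with $B(M,y)\ge H(M,y)$ for every realizable $M$ and every $y$.

The cheat-corrected confidence is $C(M,y)=\mu(y)^2/M(y,y)$, taken to be zero if $\mu(y)=0$. Theorem 4.5 of Johnson et al. shows that $1-C$ is a certificate. For $d=2$ it equals $H$, since $p(y)$ could be $M(y,y)/\mu(y)$ with probability $C$ and zero otherwise. Three responses are enough to change this.

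**Proposition 2.2.** *Let $M$ be realizable. If $\mathbf a\in\mathbb R^{\mathcal Y}$ satisfies $a_{y'}\ge1$ for all $y'\ne y$, then $H(M,y)\le\mathbf a^\top M\mathbf a$. In particular, $H\le1-C$. For $d=3$ there are realizable tables with $H(M,y)=0$ and $C(M,y)$ arbitrarily small.*

(All proofs are in Appendix A.)

The inequality is a multivariate Chebyshev bound in the style of Marshall and Olkin (1960), and the best $\mathbf a$ can be found by convex programming. We next show that no efficient refinement of it, and no other efficient method, can always find an improvement when one exists.

## 3 Efficient Certificates Cannot Beat the Moments

Tables are given explicitly, with rational entries, until Section 3.3. A mixture is *rational* if it has finitely many atoms, all with rational coordinates and weights.

### 3.1 Any Two Explanations Can Be Hidden in One Table

**Theorem 3.1.** *Fix $k\ge2$, a finite set $V$, a rational $\eta\in(0,1)$, and rational mixtures $\nu_0,\nu_1$ on $\Delta^V$ with the same $k$-table. There is a polynomial-time algorithm that maps a 3CNF formula $\varphi$ with $m$ clauses to a set $\mathcal Y\supset V$ of size $O(m)$ and a $k$-table $T$ on $\mathcal Y$, such that:*

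*(a) $T$ is compatible with a mixture under which $p|_V/(1-\eta)$ has law $\nu_0$.*

*(b) If $\varphi$ is satisfiable, then $T$ is also compatible with a mixture under which $p|_V/(1-\eta)$ has law $\nu_1$, and each $y\notin V$ has $p(y)>0$ with probability at most $\eta$.*

*(c) If $\varphi$ is unsatisfiable, then $p|_V/(1-\eta)\in\operatorname{supp}\nu_0$ almost surely under every mixture compatible with $T$.*

By (a), the table is always the output of a perfectly calibrated predictor, and we even know one ground truth that explains it. The difficulty lies in excluding the others.

### 3.2 The Self-Cheating Guarantees Are Optimal

**Corollary 3.2.** *Fix a rational $c\in(0,1)$. Given a realizable $M$ and a response $y$ with $C(M,y)=c$, it is NP-hard to distinguish*
$$H(M,y)=1-c\qquad\text{from}\qquad H(M,y)=0.$$
*Under the Exponential Time Hypothesis (ETH), doing so takes time $2^{\Omega(d)}$.*

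So, unless $\mathsf P=\mathsf{NP}$, every polynomial-time certificate reports at least $1-C$ on some input whose optimal bound is zero. This happens at every rational confidence level.

A decoder has more freedom, because it can choose which response to certify. Formally, a *decoder* maps $M$ either to an abstention or to a distribution $\hat q$ over responses. It is *$\beta$-safe* if, whenever it responds, $\sum_y\hat q(y)\,\pi[p(y)=0]\le\beta$ for every compatible $\pi$. Self-cheating lets a $\beta$-safe decoder respond whenever some response has $C\ge1-\beta$. That threshold cannot be lowered, even on tables that prove almost every response to be safe.

**Corollary 3.3.** *Fix $\beta\in(0,1)$ and rationals $0<\eta\le c<1-\beta$. Unless $\mathsf P=\mathsf{NP}$, every polynomial-time $\beta$-safe decoder abstains on some realizable table in which responses of total marginal probability $1-\eta$ have $C=c$ and $H=0$.*

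Johnson et al. (2024, Appendix D.4.1) conjecture that, with $k$ labels per input, a distribution-free interval must cover every random variable whose first $k$ moments match those of the true probability. Their setting is binary, where a $k$-table consists of exactly these moments. With more responses, Theorem 3.1(c) shows that the corresponding statement for calibrated tables is false for every $k$. However, it becomes true in the worst case once computation is limited.

An *interval rule* maps $(T,y)$ to an interval $I$ with rational endpoints such that $\pi[p(y)\notin I]\le\beta$ for every compatible $\pi$.

**Corollary 3.4.** *Let $Z_0,Z_1$ take finitely many rational values in $[0,1)$ with rational probabilities, and suppose their first $k$ moments agree. Unless $\mathsf P=\mathsf{NP}$, for every polynomial-time interval rule there is a realizable $k$-table that forces $p(y)\in\operatorname{supp}Z_0$, but on which the rule's interval satisfies $\Pr[Z_1\in I]\ge1-\beta$.*

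For example, take $k=2$. For $i=0,1$, let $Z_i$ equal $\frac12+h_i$ and $\frac12-h_i$ with probability $\sigma^2/(2h_i^2)$ each, and $\frac12$ otherwise, where
$$\sigma\le h_1<\sigma/\sqrt\beta\le h_0<\tfrac12 .$$
Two moments determine a law on three given points, so the table in Corollary 3.4 forces $p(y)$ to have the law of $Z_0$. The single point $\{\frac12\}$ is then a valid interval. Yet an efficient rule centered at the prediction must use half-width at least $h_1$, which can be arbitrarily close to the Chebyshev half-width $\sigma/\sqrt\beta$ used by Johnson et al.

### 3.3 For Sequence Models, No Assumption Is Needed

An *autoregressive pair model* is a Boolean circuit that takes a prefix of two concatenated fixed-length bit strings and returns the exact rational probability that the next bit is 1. Its confidence $C$ can be computed in polynomial time by scoring a response twice.

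**Corollary 3.5.** *If $M$ is given as an autoregressive pair model, the problem in Corollary 3.2 is $\mathsf{NEXP}$-hard. In particular, no deterministic polynomial-time algorithm solves it, even with full access to the circuit.*

## 4 Calibration Error Sets the Price of Beating Self-Cheating

Part (c) of Theorem 3.1 uses exact identities between entries of the table, which a trained model will satisfy only approximately. We therefore consider bounds that allow some calibration error.

**Definition 4.1.** The **robust optimal bound** is
$$H^{\rm KL}_\delta(M,y)=\sup\{\pi[p(y)=0]:\mathrm{KL}(M_\pi\|M)\le\delta\}.$$
We define $H^{\rm TV}_\delta$ in the same way, using total variation distance.

The KL version matches the objective used to train pair predictors. Indeed, $\mathrm{KL}(M_\pi\|M)$ is the cross-entropy that recalibration would save on the inputs where the model outputs $M$.

**Theorem 4.2.** *Given a realizable $M$, a response $y$, and rationals $\delta,\gamma\in(0,1]$, one can compute a number $B$ with*
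$$H^{\rm KL}_\delta(M,y)\le B\le(1+\gamma)H^{\rm KL}_\delta(M,y)$$
*in time polynomial in the input length and $d^{s}$, where $s=O\big(\frac{\ln d}{\gamma\delta}\big)$. The same holds for $H^{\rm TV}_\delta$ with $s=O\big(\frac1{\gamma\delta}\big)$.*

The next theorem shows that the transition is abrupt. If the exponent is reduced by a large enough constant factor, an algorithm can no longer guarantee any improvement over self-cheating. The hypotheses are stated in Appendix A.6.

**Theorem 4.3.** *Assume Gap-ETH. Fix a rational $c\in(0,1)$ and $\varepsilon\in(0,1-c)$. There are $\alpha,\delta_0>0$ such that the following holds for every rational $\delta\in(0,\delta_0]$. Given a realizable $M$ with $O(\log d)$-bit entries and a response $y$ with $C(M,y)=c$, no randomized algorithm running in time $O(d^{\alpha(\ln d)/\delta})$ distinguishes*
$$H(M,y)=1-c\qquad\text{from}\qquad H^{\rm KL}_\delta(M,y)\le\varepsilon .$$
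*The same holds for $H^{\rm TV}_\delta$ and time $O(d^{\alpha/\delta})$. Under ETH alone, the KL statement holds for time $d^{(\ln d)^{1-\gamma}}$, for every $\gamma\in(0,1)$.*

In the first case, an *exactly* calibrated ground truth attains the self-cheating bound. In the second, even *approximately* calibrated ground truths almost never make $y$ a hallucination.

## 5 Related Work

**Uncertainty from repeated responses.** Pair calibration and the self-cheating guarantees are due to Johnson et al. (2024). Ahdritz et al. (2024) extend pair calibration to $k$-tuples and obtain moment estimates and prediction sets. Ciosek et al. (2026) study minimax rates for second-order calibration. Barber (2020) proves lower bounds for distribution-free intervals with one label per input, and Lee et al. (2023) treat repeated measurements. These works concern statistical information, whereas our lower bounds apply when the table is known exactly.

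**The complexity of moment problems.** The closest hardness result is due to Bertsimas and Popescu (2005), who show that finding tight probability bounds from two moments on the nonnegative orthant is NP-hard. Realizable pair tables are normalized completely positive matrices. Recognizing these is NP-hard (Dickinson and Gijben, 2014), and Bădescu and O'Donnell (2019) study how to test for them from samples. Hardness of exact optimization or of recognition leaves open whether one can improve on a scalar inequality when the moments are known to be realizable. We show that one cannot, with the largest possible gap. This is an analogue of approximation resistance in constraint satisfaction (Håstad, 2001).

**Zero-knowledge proofs.** Our construction uses the "MPC in the head" idea of Ishai et al. (2007), together with the idea of hiding which of two witnesses was used (Feige and Shamir, 1990). Broadbent and Grilo (2020) use locally simulatable proofs to establish the hardness of a quantum marginal consistency problem. We also use simulation to write down marginals without knowing a witness. In our case, the marginals must in addition be consistent on every instance.

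**Quasi-polynomial bounds.** Conflicts between partial assignments come from Feige et al. (1996). We bundle clauses using random dispersers, as do Zuckerman (1996) and Chalermsook et al. (2017). Bundles of size about $\sqrt m$ also appear in birthday repetition (Aaronson et al., 2014). Our algorithm uses the standard approximation of the simplex by empirical distributions, as in Bomze and de Klerk (2002).

## 6 Discussion

Self-cheating discards almost all of a pair prediction, and what it discards can be decisive. We have shown that no efficient method can always recover this information, and we have determined the order of the exponent in the running time needed under cross-entropy error.

These are worst-case results, and the constants in the construction are large. They do not exclude useful improvements on structured tables, of which Proposition 2.2 is one example. It remains open which structural properties of trained models make such improvements possible.

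## Appendix A: Proofs of the Results

### A.1 Off-Diagonal Certificates

*Proof of Proposition 2.2.* If $p(y)=0$, then $\mathbf a^\top p\ge1$. Hence $\pi[p(y)=0]\le\mathbb E(\mathbf a^\top p)^2=\mathbf a^\top M\mathbf a$. When $\mu(y)>0$, taking $a_y=1-\mu(y)/M(y,y)$ and all other coordinates equal to 1 gives $1-C$. When $\mu(y)=0$, the bound $H\le1-C$ is trivial.

For the example, let $y$ be the first of three responses and let $0<\rho\le\frac12$. Take $p=(\frac12,0,\frac12)$ with probability $\rho$, and $p=(\rho,1-\rho,0)$ otherwise. Then $\mu(y)\le3\rho/2$ and $M(y,y)\ge\rho/4$, so $C\le9\rho$. The vector $\mathbf a=(-\frac{1-\rho}\rho,1,\frac{1-\rho}\rho)$ is admissible and orthogonal to both atoms, so $H=0$. ∎

### A.2 The Construction

Fix $k,V,\eta,\nu_0,\nu_1$ as in Theorem 3.1. Constants may depend on these objects. The input is a formula $\varphi$ with $m$ clauses of three literals each, together with sets of clauses $S_1,\dots,S_Q\subseteq[m]$, which we call *bundles*.

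**Parties.** Let $r=|\operatorname{supp}\nu_0|$, $D=r+3$ and $\ell=kD+1$. Let $N\ge\binom\ell D$ be a common denominator of all coordinates of all atoms of $\nu_0$ and $\nu_1$. Note that $N>k$. Give each *party* $i\in[N]$ a set $I_i\subseteq[\ell]$ of size $D$, so that every subset of size $D$ is used.

**Words.** For $w\in V^N$, let $q_w\in\Delta^V$ be its empirical distribution. Every atom of $\nu_0$ or $\nu_1$ has this form. Identify $V$ with $\{0,\dots,|V|-1\}$, choose a prime $P>\max\{(N+1)^{|V|},1/\eta\}$, and set
$$t(w)=\sum_{i=1}^N(N+1)^{w_i}\in\mathbb F_P .$$
The base-$(N+1)$ digits of $t(w)$ are the symbol counts of $w$, so $t(w)$ and $q_w$ determine each other. There is therefore a polynomial $g$ of degree $r$ over $\mathbb F_P$ such that
$$g(t(w))=0\iff q_w\in\operatorname{supp}\nu_0 .$$

**Checks.** Regard the variables $x_1,x_2,\dots$ of $\varphi$ as elements of $\mathbb F_P$, and add a variable $x_0$. If clause $e$ says "$x_{u_1}=b_1$ or $x_{u_2}=b_2$ or $x_{u_3}=b_3$", with $b_1,b_2,b_3\in\{0,1\}$, define
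$$R_e=g(x_0)(x_{u_1}-b_1)(x_{u_2}-b_2)(x_{u_3}-b_3).$$
Also define $R_0=x_0-t(w)$.

**Shares.** Substitute $x_u=\sum_{l=1}^\ell x_{u,l}$ for every variable, including $x_0$. For $e\ge1$, each monomial of $R_e$ involves at most $D$ share indices $l$. Assign it to the first party whose set $I_i$ contains them. In $R_0$, assign the shares of $x_0$ by the same rule, and assign the term $-(N+1)^{w_i}$ to party $i$. This gives decompositions $R_e=\sum_iR_{e,i}$ for $0\le e\le m$.

**Transcripts.** A *transcript* $z$ consists of a word $w$, values for all shares, and *flows* $f^e_{ii'}\in\mathbb F_P$ for $0\le e\le m$ and $i<i'$. We write $f^e_{i'i}=-f^e_{ii'}$, and count the two as one coordinate. The transcript is *valid* if, for all $e$ and $i$,
$$\sum_{i'\ne i}f^e_{ii'}=R_{e,i}.\tag{1}$$
Summing (1) over $i$ gives $R_e=0$. Conversely, if $R_e=0$, then flows satisfying (1) exist, because demands that sum to zero can be routed along a spanning tree.

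**Responses.** A *view* of party $i$ on bundle $S_j$ specifies:

- the symbol $w_i$;
- the shares with index in $I_i$ of $x_0$ and of each variable occurring in a clause of $S_j$;
- the flows $f^e_{ii'}$ for $e\in S_j\cup\{0\}$ and $i'\ne i$.

These values determine both sides of (1) for party $i$ and every $e\in S_j\cup\{0\}$. The view is *valid* if those equations hold.

An *auxiliary response* is a pair $(i,j)$, called its *block*, together with a valid view of party $i$ on $S_j$. Let $\mathcal Y$ consist of $V$ and all auxiliary responses. If every bundle has at most $W\ge1$ clauses, then $d\le Q\,2^{O(W)}$. Two auxiliary responses *conflict* if they give different values to a common coordinate.

**Mixtures.** A valid transcript $z$ defines $p_z\in\Delta^{\mathcal Y}$ as follows. On $V$, it equals $(1-\eta)q_w$. In each block, it puts mass $\eta/(NQ)$ on the view that agrees with $z$.

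Define $\pi_0$ to be the law of $p_z$ when $z$ is sampled by these steps:

1. Draw $q\sim\nu_0$, and draw $w$ uniformly subject to $q_w=q$.
2. Set $x_0=t(w)$, and set all other variables to zero.
3. Independently for each variable, draw uniform shares with the required sum.
4. Independently for each $e$, draw uniform flows subject to (1).

If $\varphi$ is satisfiable, define $\pi_1$ in the same way, using $\nu_1$ in step 1 and a fixed satisfying assignment in step 2. Step 4 is possible in both cases. We always have $R_0=0$, the factor $g(x_0)$ of $R_e$ vanishes under $\pi_0$, and one of the other factors vanishes under $\pi_1$.

### A.3 Proof of the Main Theorem

**Lemma A.1.** *Each entry of the $k$-table of $\pi_0$, and of its marginals, can be computed in polynomial time from $Q$, the responses involved, and the clauses in their bundles. If $\varphi$ is satisfiable, then $\pi_1$ has the same $k$-table.*

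*Proof.* Work under either mixture, and let $\nu$ be the corresponding law on $\Delta^V$. Consider a tuple of $k'\le k$ responses, of which $v_1,\dots,v_a$ lie in $V$ and the rest are auxiliary. If two of them conflict, the entry is zero.

Otherwise, let $K$ be the set of parties that appear, and let $n_v$ be the number of these parties whose specified symbol is $v$. Let $K_e\subseteq K$ be the parties whose flows for check $e$ are specified by one of their views. We compute the probability that $z$ agrees with all the views.

*Symbols.* Given $q$, the specified symbols have probability $\prod_v(Nq(v))_{n_v}/(N)_{|K|}$, where $(x)_n$ is the falling factorial.

*Shares.* At most $kD=\ell-1$ shares of each variable are specified. Given $w$, these are independent and uniform.

*Flows.* Condition on $w$ and all shares, and fix $e$. Take any values on the edges meeting $K_e$ that satisfy (1) for every $i\in K_e$. The remaining demands sum to zero, because $R_e=0$. They can therefore be routed within the nonempty complete graph on $[N]\setminus K_e$. So restriction is a surjective affine map from full solutions to these partial solutions, and the restricted flow is uniform among the partial solutions. Their $|K_e|$ defining equations are linearly independent, since each $i\in K_e$ has its own edge to a party outside $K_e$. If the symbols and shares agree with the views, then the specified flows form a partial solution, because the views are valid.

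Let $\chi$ be the number of distinct share and flow coordinates specified, minus $\sum_e|K_e|$. The entry equals
$$(1-\eta)^a\Big(\frac{\eta}{NQ}\Big)^{k'-a}P^{-\chi}\;\mathbb E_{q\sim\nu}\left[q(v_1)\cdots q(v_a)\,\frac{\prod_v(Nq(v))_{n_v}}{(N)_{|K|}}\right].\tag{2}$$
The integrand is a polynomial in $q$ of degree $a+|K|\le k$. Its expectation is thus the same under $\nu_0$ and $\nu_1$. Formula (2) also gives the claimed algorithm. ∎

For an integer $L\ge1$, say that the bundles *$L$-refute* $\varphi$ if, for all $J_1,\dots,J_N\subseteq[Q]$ of size $L$, the clauses in
$$\bigcap_{i=1}^N\ \bigcup_{j\in J_i}S_j$$
have no common satisfying assignment.

**Lemma A.2.** *Suppose the bundles $L$-refute $\varphi$. Let $G$ be a conflict-free set of auxiliary responses that meets at least $L$ blocks of every party. Then the word $w$ specified by $G$ satisfies $q_w\in\operatorname{supp}\nu_0$.*

*Proof.* Since there are no conflicts, the views in $G$ extend to a common transcript, which need not be valid. Let $E$ be the set of clauses that every party covers by some view in $G$. For $e\in E\cup\{0\}$, all $N$ equations (1) hold, so $R_e=0$. In particular, $x_0=t(w)$.

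If $g(x_0)\ne0$, then one of the three linear factors of $R_e$ vanishes for every $e\in E$. Declaring variable $u$ true exactly when $x_u=1$ then satisfies every clause in $E$, a contradiction. Hence $g(t(w))=0$. ∎

It remains to connect the word to the probabilities on $V$. For $p\in\Delta^{\mathcal Y}$, let $\xi_{iv}$ be the total mass of the responses of party $i$ that have symbol $v$. Define
$$\Psi(p)=\sum_i\Big(\sum_v\xi_{iv}-\frac\eta N\Big)^2+\sum_i\sum_{v\ne v'}\xi_{iv}\xi_{iv'}+\sum_v\Big(\eta\,p(v)-(1-\eta)\sum_i\xi_{iv}\Big)^2 .$$
This is nonnegative. It vanishes exactly when there is a word $w$ with
$$\xi_{iv}=\frac\eta N\mathbf 1[w_i=v]\ \text{ for all }i,v,\qquad p|_V=(1-\eta)q_w.\tag{3}$$
In particular, it vanishes at every $p_z$.

*Proof of Theorem 3.1.* Take $Q=m$ and $S_j=\{j\}$, so that $d=O(m)$. Output the $k$-table of $\pi_0$. Lemma A.1 gives (a) and the first claim of (b). Every auxiliary response specifies a share of $x_0$, and that share is uniform. The response therefore has positive mass with probability at most $1/P<\eta$, which completes (b).

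For (c), let $\pi$ be compatible with $T$. The expectation of a polynomial of degree at most two in $p$ depends only on the pair table. So if such a polynomial is nonnegative on the simplex and vanishes at every $p_z$, it vanishes $\pi$-almost surely. Apply this to:

- $p(y)p(y')$, for each conflicting pair $y,y'$;
- $(p(\text{block})-\eta/(NQ))^2$, for each block;
- $\Psi(p)$.

Almost surely, the auxiliary responses in the support of $p$ are conflict-free and meet every block, and (3) holds for the word they specify. Since $\varphi$ is unsatisfiable, the bundles $m$-refute it. Lemma A.2 now gives (c). ∎

### A.4 Proofs of the Corollaries

**Two explanations with confidence $c$.** Choose $n=|V|\ge1+4/c$ so that $cn$ is an integer.

- Under $\nu_1$, let $q$ be uniform on a uniformly random subset of size $cn$.
- Under $\nu_0$, with probability $\rho=\frac{4(1-c)}{c(n-1)}\le1$, let $q$ be the average of the uniform distribution and a uniformly random point mass. Otherwise let $q$ be uniform.

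Both mixtures have $\mathbb E\,q(v)=1/n$. Under $\nu_1$ we have $\mathbb E\,q(v)^2=1/(cn^2)$, and under $\nu_0$ we have
$$\mathbb E\,q(v)^2=\frac1{n^2}+\frac{\rho(n-1)}{4n^2}=\frac1{cn^2}.$$
Permutation symmetry and $\sum_vq(v)=1$ then show that their pair tables agree. For each $v$, we have $q(v)\ge1/(2n)$ on $\operatorname{supp}\nu_0$, whereas $\nu_1[q(v)=0]=1-c$. Scaling by $1-\eta$ does not change $C$, so every $v\in V$ has confidence $c$ in the constructed table.

*Proof of Corollary 3.2.* Apply Theorem 3.1 to these mixtures and take $y\in V$. If $\varphi$ is satisfiable, then $H\ge1-c$ by (b), and equality holds by Proposition 2.2. Otherwise $H=0$ by (c). The ETH bound follows because $d=O(m)$. ∎

*Proof of Corollary 3.3.* Use the same tables. If $\varphi$ is satisfiable, then under the mixture in (b), every response in $\mathcal Y$ has $p(y)=0$ with probability at least $\min\{1-c,1-\eta\}>\beta$. The decoder must therefore abstain. If it responded for every unsatisfiable $\varphi$, it would decide satisfiability. So it abstains for some unsatisfiable $\varphi$, where all of $V$ has $C=c$ and $H=0$. ∎

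*Proof of Corollary 3.4.* Choose a rational $\eta>0$ with $Z_0,Z_1\le1-\eta$. Let $V=\{y,y'\}$, and let $q(y)=Z_i/(1-\eta)$ under $\nu_i$. These mixtures have the same $k$-table. If $\varphi$ is satisfiable, (b) forces $\Pr[Z_1\in I]\ge1-\beta$. This condition can be checked in polynomial time. Unless $\mathsf P=\mathsf{NP}$, it must therefore also hold for some unsatisfiable $\varphi$, and there (c) applies. ∎

*Proof of Corollary 3.5.* Succinct 3SAT is $\mathsf{NEXP}$-complete (Papadimitriou and Yannakakis, 1986). Its input is a circuit $\Gamma$ that maps a binary clause index $j$ to the $j$th clause of a formula $\varphi$, and the question is whether $\varphi$ is satisfiable.

Consider the table from Corollary 3.2 for this $\varphi$. Encode each response as a fixed-length header followed by a constant-length body. The header either names a block $(i,j)$ or indicates $V$. The body gives the view or the element of $V$. Unused strings get probability zero, which forces them to have probability zero under every compatible mixture.

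The header has the same explicit law under every $p_z$. Hence the second header is independent of the first response, and the next-bit probabilities in both headers are easy to compute. A next-bit probability within a body is a ratio of sums of constantly many entries of $\mu$ or $M$. By (2), each entry can be computed using at most two evaluations of $\Gamma$. An autoregressive model for $M$ can thus be built in polynomial time. Finally, $\mathsf P\ne\mathsf{NEXP}$ by the time hierarchy theorem. ∎

### A.5 Computing the Robust Bound

*Proof of Theorem 4.2.* Let $\mathcal G_s$ be the set of empirical distributions of $s$ responses, so that $|\mathcal G_s|\le d^s$. Given a mixture $\pi$, draw $p\sim\pi$ and replace it by the empirical distribution of $s$ independent draws from $p$. Call the resulting mixture $\hat\pi$. Then
$$\hat\pi[p(y)=0]\ge\pi[p(y)=0],\qquad M_{\hat\pi}=(1-\tfrac1s)M_\pi+\tfrac1s\operatorname{diag}(\mu_\pi).\tag{4}$$

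Suppose $\mathrm{KL}(M_\pi\|M)\le\delta$. By data processing, $\mathrm{KL}(\mu_\pi\|\mu)\le\delta$. Realizability gives $M(y',y')\ge\mu(y')^2$ for every $y'$, so
$$\mathrm{KL}(\operatorname{diag}(\mu_\pi)\|M)\le\sum_{y'}\mu_\pi(y')\ln\frac{\mu_\pi(y')}{\mu(y')^2}=2\,\mathrm{KL}(\mu_\pi\|\mu)+\sum_{y'}\mu_\pi(y')\ln\frac1{\mu_\pi(y')}\le2\delta+\ln d .$$
Take $s\ge2(\delta+\ln d)/(\gamma\delta)$. By convexity,
$$\mathrm{KL}(M_{\hat\pi}\|M)\le\delta+\frac{\delta+\ln d}s\le\Big(1+\frac\gamma2\Big)\delta.\tag{5}$$

We now optimize over mixtures $\pi'$ on $\mathcal G_s$ by linear programming. The entries of $M_{\pi'}$ are linear in the weights. Require them to vanish wherever $M$ does. Each remaining entry $u\in[0,1]$ contributes $u\ln u-u\ln M(y_1,y_2)$ to the divergence.

For $u\le u_0$, the tangent to $u\ln u$ at $u_0$ is below the function by $u\ln(u/u_0)+u_0-u\le u_0-u$. Take tangents on a uniform grid and round their coefficients. This approximates each contribution to within $\gamma\delta/(4d^2)$ by a maximum of $O(d^2/(\gamma\delta))$ rational affine functions. Their sum $F$ is within $\gamma\delta/4$ of the divergence.

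Let $B$ be the maximum of $\pi'[p(y)=0]$ subject to $F\le(1+3\gamma/4)\delta$. This is a linear program of the claimed size. By (4) and (5),
$$H^{\rm KL}_\delta\le B\le H^{\rm KL}_{(1+\gamma)\delta}.$$

Let $\pi^*$ be compatible with $M$. If $\pi'$ has divergence at most $(1+\gamma)\delta$, then $(\pi'+\gamma\pi^*)/(1+\gamma)$ has divergence at most $\delta$, again by convexity. Hence $H^{\rm KL}_{(1+\gamma)\delta}\le(1+\gamma)H^{\rm KL}_\delta$.

For total variation, (4) increases the distance by at most $1/s$. Take $s=\lceil1/(\gamma\delta)\rceil$ and impose $\mathrm{TV}(M_{\pi'},M)\le(1+\gamma)\delta$, which again gives a linear program. The same mixing argument finishes the proof. ∎

### A.6 Hardness Under Calibration Error

We use the following standard hypotheses, both for bounded-error randomized algorithms. Call a formula *$\kappa$-far* if every assignment violates at least $\kappa m$ of its $m$ clauses.

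- **ETH**, in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $a_0>0$, 3SAT cannot be decided in time $O(2^{a_0m})$.
- **Gap-ETH**, due to Dinur and to Manurangsi and Raghavendra (see Chalermsook et al., 2017, Conjecture 2.5): for some $a_0,\kappa>0$, satisfiable 3CNF formulas cannot be distinguished from $\kappa$-far ones in time $O(2^{a_0m})$.

We also use the PCP theorem of Dinur (2007). For some $\kappa>0$, it gives a polynomial-time map from 3CNF formulas with $m_0$ clauses to 3CNF formulas with $m_0\operatorname{polylog}m_0$ clauses. The map preserves satisfiability and sends unsatisfiable formulas to $\kappa$-far ones.

Let $M$ be the pair table of $\pi_0$. Let $\Lambda$ be the set of ordered pairs of auxiliary responses that conflict or lie in the same block. Conflicts have probability zero under $M$, so
$$M(\Lambda)=NQ\Big(\frac\eta{NQ}\Big)^2\le\frac1Q.\tag{6}$$
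The next lemma is a robust version of Theorem 3.1(c).

**Lemma A.3.** *For every $\varepsilon>0$ there are rationals $\tau,\lambda\in(0,1)$, independent of $\varphi$, $L$ and the bundles, with the following property. Suppose the bundles $L$-refute $\varphi$, and $\pi$ satisfies*
$$\mathrm{TV}(M_\pi,M)\le\tau,\qquad M_\pi(\Lambda)\le\lambda/L .$$
*Then, with $\pi$-probability at least $1-\varepsilon$, there is $q\in\operatorname{supp}\nu_0$ with $\|p|_V-(1-\eta)q\|_\infty\le\varepsilon$.*

*Proof.* We may assume $\varepsilon\le\theta:=\eta/(2N)$.

The function $\Psi$ is a fixed quadratic polynomial in the vector $(p|_V,\xi)$, which lies in a simplex of fixed dimension. By compactness, there is a constant $\zeta>0$ such that $\Psi(p)<\zeta$ implies that (3) holds to within $\varepsilon$ in every coordinate, for some word $w$.

Using $\sum_yp(y)=1$, write $\Psi(p)=\sum_{y,y'}\psi(y,y')p(y)p(y')$ with $|\psi|\le A$ for a constant $A$. Since $\mathbb E_{\pi_0}\Psi=0$, we have $\mathbb E_\pi\Psi\le2A\tau$. Set $K_0=\lceil16N/\theta\rceil$, and choose
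$$\tau\le\frac{\varepsilon\zeta}{4A},\qquad\lambda\le\frac{\varepsilon}{4K_0^2}.$$
By two applications of Markov's inequality, with $\pi$-probability at least $1-\varepsilon$,
$$\Psi(p)<\zeta\qquad\text{and}\qquad(p\otimes p)(\Lambda)\le\frac{2\lambda}{\varepsilon L}.$$
Fix such a $p$ and its word $w$. It suffices to show that $q_w\in\operatorname{supp}\nu_0$.

Let $G_i$ be the set of responses of party $i$ with symbol $w_i$. Then $p(G_i)\ge\eta/N-\varepsilon\ge\theta$. Draw $K_0L$ independent responses from $p$. The number of draws in $G_i$ is binomial, with mean at least $16NL$. By Chebyshev's inequality, it is at most half its mean with probability at most $4/(16NL)\le1/(4N)$. So with probability at least $3/4$, every $G_i$ receives at least $2L$ draws.

The expected number of ordered pairs of distinct draws that lie in $\Lambda$ is at most
$$(K_0L)^2\,\frac{2\lambda}{\varepsilon L}\le\frac L2 .$$
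With probability at least $1/2$, there are therefore at most $L$ such pairs.

Fix an outcome in which both events occur. Delete one draw from each pair in $\Lambda$, and discard the draws outside $\bigcup_iG_i$. The remaining draws are conflict-free and lie in distinct blocks, and at least $L$ of them lie in each $G_i$. Lemma A.2 gives $q_w\in\operatorname{supp}\nu_0$. ∎

**Lemma A.4.** *Let $\varphi$ be $\kappa$-far and let $1\le L\le m$. Set $Q=2^{\lceil m/L\rceil}$ and $W=\lceil3Nm/(\kappa L)\rceil$. Form each bundle independently from $W$ uniform draws of a clause, with replacement. Then the bundles $L$-refute $\varphi$ with probability at least $1-2^{-m}$.*

*Proof.* A given collection of $L$ bundles misses a given set of at least $\kappa m/N$ clauses with probability at most $(1-\kappa/N)^{WL}\le e^{-3m}$. There are at most $Q^L\le2^{2m}$ collections and $2^m$ sets of clauses, and $8^me^{-3m}\le2^{-m}$.

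So, with the stated probability, every union of $L$ bundles misses fewer than $\kappa m/N$ clauses. An intersection of $N$ such unions then misses fewer than $\kappa m$ clauses, and cannot be satisfied. ∎

*Proof of Theorem 4.3.* Use $k=2$, $\eta=\frac12$, the mixtures from Appendix A.4, and any $y\in V$. Take $\tau,\lambda$ from Lemma A.3 with accuracy $\min\{\varepsilon,1/(8|V|)\}$. Since $(1-\eta)q(y)\ge1/(4|V|)$ on $\operatorname{supp}\nu_0$, the conclusion of that lemma implies $\pi[p(y)=0]\le\varepsilon$.

Require $\delta_0\le\min\{\tau^2/2,\lambda/2\}$. Below, $m$ is sufficiently large in terms of $\delta$, and the constants in $O(\cdot)$ do not depend on $\delta$.

Build $M$ using the bundles of Lemma A.4, with $L$ to be chosen. Then $Q\le d\le2^{O(m/L)}$. By (2), the entries have $O(\log d)$ bits, and the construction takes time $2^{O(m/L)}\operatorname{poly}(m)$. The table is always realizable, with $C(M,y)=c$. If $\varphi$ is satisfiable, then Lemma A.1 and Proposition 2.2 give $H(M,y)=1-c$. If $\varphi$ is $\kappa$-far, then the bundles $L$-refute it except with probability $2^{-m}$. For this second case, we now check the remaining hypotheses of Lemma A.3.

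*Cross-entropy.* Take $L=\lfloor\sqrt{\lambda m/(6\delta)}\rfloor$, and suppose $\mathrm{KL}(M_\pi\|M)\le\delta$. Pinsker's inequality gives $\mathrm{TV}(M_\pi,M)\le\sqrt{\delta/2}\le\tau$. Apply the variational inequality
$$\mathbb E_{M_\pi}f\le\mathrm{KL}(M_\pi\|M)+\ln\mathbb E_Me^f$$
to $f=\frac12(\ln Q)\mathbf 1_\Lambda$. By (6),
$$\tfrac12(\ln Q)\,M_\pi(\Lambda)\le\delta+\ln(1+Q^{-1/2})\le2\delta .$$
Since $\ln Q\ge(m/L)\ln2$, it follows that
$$M_\pi(\Lambda)\le\frac{6\delta L}{m}\le\frac\lambda L .$$
Lemma A.3 therefore gives $H^{\rm KL}_\delta(M,y)\le\varepsilon$.

Here $\ln d=O(m/L)=O(\sqrt{\delta m})$. The reduction takes time $2^{o(m)}$, and $d^{\alpha(\ln d)/\delta}=2^{O(\alpha m)}$. For small enough $\alpha$, the assumed algorithm contradicts Gap-ETH. The failure probability $2^{-m}$ is absorbed by first amplifying the algorithm with a constant number of repetitions.

An algorithm running in time $d^{(\ln d)^{1-\gamma}}$ would take time $2^{O(m^{1-\gamma/2})}$ on these instances. After Dinur's reduction this is $2^{o(m_0)}$, which contradicts ETH.

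*Total variation.* Take $L=\lfloor\lambda/(2\delta)\rfloor\ge1$, and suppose $\mathrm{TV}(M_\pi,M)\le\delta$. Then $\delta\le\tau$, and by (6),
$$M_\pi(\Lambda)\le\delta+\frac1Q\le2\delta\le\frac\lambda L .$$
Lemma A.3 gives $H^{\rm TV}_\delta(M,y)\le\varepsilon$.

Now $\ln d=O(\delta m)$. The reduction and an algorithm running in time $O(d^{\alpha/\delta})$ together take time $2^{O((\delta+\alpha)m)}\operatorname{poly}(m)$. For small enough $\alpha$ and $\delta_0$, this contradicts Gap-ETH. ∎
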